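# Algebraic Intractability of Overparameterized Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest number of atoms that represent $N$ training signals exactly at a prescribed sparsity. Taking the signals themselves as atoms approximates this number within a factor $N$. We first show that this is essentially the best possible. For every $\epsilon>0$, distinguishing data that need at most $N^{\epsilon}$ atoms from data that need at least $N^{1-\epsilon}$ atoms is hard, under randomized reductions, for the existential theory of the reals ($\exists\mathbb R$), and hence for NP. The construction also gives integer data with the same gap between real and rational dictionaries. We then prove, by a deterministic reduction, that exact dictionary learning is $\exists\mathbb R$-complete already for sparsity 3 in dimension 10.

## I. Introduction

Many methods for compression, denoising and feature extraction describe a signal by a few atoms of a dictionary. The dictionary is usually fitted to training data by alternating between the atoms and the coefficients [1], [2]. Efficient recovery is provably possible when the coefficients follow suitable random models; see, e.g., [3]–[5].

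For arbitrary data, computing sparse coefficients is already NP-hard [6]. Razaviyayn, Tseng and Luo [7] showed that choosing the atoms is a separate obstacle: minimizing the squared error is NP-hard with two atoms and sparsity one. Tillmann [8] proved hardness and inapproximability of minimizing the total number of nonzero coefficients. Factorization with prescribed supports is also NP-hard [9].

These results hold the learner to the prescribed number of atoms. In applications this number is flexible, and enlarging the dictionary is a natural response to intractability. Indeed, Bhaskara and Tai [10] obtain a small additive error by enlarging both the dictionary and the sparsity, provided that the coefficients are bounded. Multiplicative guarantees are known when the number of atoms is constant [11]. Two questions remain. How many extra atoms does an efficient algorithm need in order to match the optimal fit at the given sparsity? And is NP the right complexity class for the problem?

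In this paper we answer both questions. We show that no polynomial number of extra atoms suffices, even for noiseless data: an efficient algorithm must use nearly one atom per training signal, unless NP = RP. In fact, this very weak approximation is as hard as solving arbitrary polynomial equations over the reals. We also show that the exact problem is $\exists\mathbb R$-complete when the sparsity and the signal dimension are both fixed. To our knowledge, neither a polynomial inapproximability factor for the number of atoms nor $\exists\mathbb R$-hardness was previously known.

The class $\exists\mathbb R$ is surveyed in [12]. It captures the exact computation of tensor rank [13] and of nonnegative rank [14], and optimal nonnegative factorizations can require irrational entries [15]. For dictionaries, we find that both phenomena survive an almost linear approximation factor. Our gap resembles the theorem of Pitt and Warmuth on consistent automata [16]. Like that theorem and the gap for quadratic equations in [17], it uses no probabilistically checkable proofs.

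## II. Problem Statement

Let $\mathbf Y\in\mathbb Z^{n\times N}$ have the training signals as its columns. For $k$ atoms and sparsity $s$, the formulation considered in [2], [7] is

$$
\min_{\mathbf A\in\mathbb R^{n\times k},\ \mathbf X\in\mathbb R^{k\times N}}\ \|\mathbf Y-\mathbf A\mathbf X\|_F^2
\quad\text{s.t.}\quad \|\mathbf x_i\|_0\le s,\ \ i=1,\dots,N. \tag{1}
$$

A dictionary *represents* a signal if the signal lies in the span of at most $s$ of its atoms. Let $\kappa_s(\mathbf Y)$ be the least number of atoms that represent all the signals. Thus $\kappa_s(\mathbf Y)\le k$ exactly when (1) attains the value zero. Clearly $\kappa_s(\mathbf Y)\le N$.

A *quadratic system* $\Phi$ is a finite set of polynomial equations of degree at most two with integer coefficients. Its bit length is $|\Phi|$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of such systems. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$ [12]. Throughout, $[B]=\{1,\dots,B\}$ and $\mathbb F$ denotes a subfield of $\mathbb R$.

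## III. Complexity Analysis

### A. Approximating the number of atoms

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. A randomized polynomial time algorithm turns a quadratic system $\Phi$ into a matrix $\mathbf Y\in\mathbb Z^{n\times N}$, with $n\le N^\epsilon$, and a sparsity $s$, such that the following hold.*

*(a) If $\Phi$ has a solution over $\mathbb F$, then a dictionary over $\mathbb F$ with at most $N^\epsilon$ atoms represents all the signals.*

*(b) With probability at least $1-2^{-|\Phi|}$, simultaneously for all $K\ge1$: if a dictionary with $K$ atoms represents more than $KN^\epsilon$ of the signals, then $\Phi$ has a solution over the field generated by its entries.*

*In particular, distinguishing $\kappa_s(\mathbf Y)\le N^\epsilon$ from $\kappa_s(\mathbf Y)\ge N^{1-\epsilon}$ is $\exists\mathbb R$-hard under randomized reductions.*

**Proof.** We reduce from a special case of the minimum rank problem [18].

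**Rank-One Problem:** Given $\mathbf Z_0,\dots,\mathbf Z_p\in\mathbb Z^{m\times m}$ with $p\le m^2$, find $\boldsymbol\lambda,\mathbf u,\mathbf v$ such that

$$
\mathbf Z_0+\sum_{l=1}^p\lambda_l\mathbf Z_l=\mathbf v\mathbf u^T. \tag{2}
$$

Let $\Phi$ have unknowns $\boldsymbol\xi\in\mathbb R^{m-1}$. Its equations are linear in the matrix $\mathbf Z=(1,\boldsymbol\xi)(1,\boldsymbol\xi)^T$. Add the linear conditions $\mathbf Z=\mathbf Z^T$ and $Z_{11}=1$, under which every rank-one matrix has this form. If the resulting linear system is inconsistent, then $\Phi$ has no solution and we replace it by $\xi^2+1=0$. Parameterizing the linear system and clearing denominators gives an instance of (2) that is solvable over $\mathbb F$ exactly when $\Phi$ is.

We will draw the signals from a large family of subspaces. Each subspace uses up all but two of the $s$ available atoms, and a pair of atoms can complete many of the subspaces only if it encodes a solution of (2).

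Let $T=O(|\Phi|)$ be a power of two that exceeds $|\Phi|$, $m$, and a sufficiently large constant. All constants may depend on $\epsilon$. Set

$$
\nu=\lceil 9/\epsilon\rceil,\qquad N=T^\nu,\qquad r=30\nu,\qquad B=T^6,\qquad L=B^r=N^{180}.
$$

A *word* $\omega=(\alpha_1,\alpha_2,\alpha_3,t)$ consists of four blocks, each in $[B]^r$. For $c\in[B]$ let $\mathbf g(c)=(2^c,2^{2c},\dots,2^{mc})^T$, and define

$$
\sigma_\omega=\sum_{j=1}^3\sum_{d=1}^r B^{d-1}\alpha_{j,d},\qquad
\boldsymbol\tau_\omega=\sum_{d=1}^r\mathbf g(t_d),\qquad
\mathbf z_\omega=(1,\ \sigma_\omega,\ \mathbf Z_0\boldsymbol\tau_\omega).
$$

Changing exactly one of the blocks $\alpha_j$ always changes $\sigma_\omega$.

The signal space has $m+2$ *visible* coordinates, in which $\mathbf z_\omega$ lies, and $H=r(4m+p)$ *hidden* coordinates with unit vectors $\mathbf w_1,\dots,\mathbf w_H$. Each hidden coordinate $i$ is attached to one of the $4r$ positions of a word. It also has a table $\mathbf f_i:[B]\to\mathbb Z^{m+2}$ of visible vectors:

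| Position | One hidden coordinate for each | $\mathbf f_i(c)$ |
|---|---|---|
| each position of $\alpha_1,\alpha_2,\alpha_3$ | $j\in[m]$ | $(0,\ 0,\ c\,\mathbf e_j)$ |
| each position of $t$ | $j\in[m]$ | $(0,\ 2^{jc},\ \mathbf 0)$ |
| each position of $t$ | $l\in[p]$ | $(0,\ 0,\ \mathbf Z_l\mathbf g(c))$ |

Put $n=H+m+2$ and $s=H+2$, so that $n=O(T^2)\le N^\epsilon$. Write $\omega_i$ for the letter of $\omega$ in the position to which $i$ is attached. Let $E_\omega:\mathbb R^n\to\mathbb R^{m+2}$ be the linear map that fixes the visible vectors and sends $\mathbf w_i$ to $\mathbf f_i(\omega_i)$. Its kernel has the basis $\{\mathbf w_i-\mathbf f_i(\omega_i)\}_{i\le H}$. Define

$$
V_\omega=\ker E_\omega\oplus\mathbb R\,\mathbf z_\omega .
$$

Each of the $N$ signals is generated independently. Choose a uniform word $\omega$ and independent uniform integers $\gamma_0,\dots,\gamma_H\in[M]$, where $M=2N^{s+1}$, and output

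$$
\mathbf y=\gamma_0\mathbf z_\omega+\sum_{i=1}^H\gamma_i\big(\mathbf w_i-\mathbf f_i(\omega_i)\big)\in V_\omega. \tag{3}
$$

All these numbers have polynomial bit length.

We say that a dictionary *covers* $\omega$ if $V_\omega$ lies in the span of at most $s$ atoms. A pair $\mathbf a,\mathbf b\in\mathbb R^n$ *serves* $\omega$ if $\mathbf z_\omega\in\operatorname{span}(E_\omega\mathbf a,E_\omega\mathbf b)$.

**Claim 1:** If (2) is solvable over $\mathbb F$, then a dictionary over $\mathbb F$ with $HB+2$ atoms covers every word.

**Claim 2:** If a pair $\mathbf a,\mathbf b\in\mathbb F^n$ serves at least an $L^{-1/50}$ fraction of the words, then (2) is solvable over $\mathbb F$.

**Claim 3:** With probability at least $1-2^{-T}$, the following holds for all $K\le N$. Every dictionary with $K$ atoms that represents more than $KN^\epsilon$ of the signals represents a fresh sample from (3) with probability greater than $1/N$.

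These claims are proved in Part I of the appendix. Since $HB+2=O(T^8)\le N^\epsilon$, Claim 1 gives (a).

For (b), assume the event in Claim 3. Let $\mathbf A$ have $K$ atoms and represent more than $KN^\epsilon$ signals, so that $K\le N$. Consider a word $\omega$ that $\mathbf A$ does not cover. Each of the at most $N^s$ sets of $\min(s,K)$ atoms spans a space that meets $V_\omega$ in a proper subspace. The sample (3) falls in a given proper subspace with probability at most $1/M$. Conditioned on this word, it is therefore represented with probability at most $1/(2N)$. By Claim 3, $\mathbf A$ must cover more than a $1/(2N)$ fraction of the words.

Now let $\omega$ be covered, and let $W\supseteq V_\omega$ be spanned by at most $s$ atoms. Since $W$ contains $\ker E_\omega$,

$$
\dim E_\omega W\le s-H=2 .
$$

Hence the images of two of these atoms span $E_\omega W$. This space contains $\mathbf z_\omega$, so these two atoms serve $\omega$. There are at most $N^2$ pairs of atoms, and thus one pair serves at least a $1/(2N^3)\ge L^{-1/50}$ fraction of the words. Claim 2 completes the proof. $\blacksquare$

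**Remark 1.** Fix $C,\eta>0$. Unless NP = RP, no polynomial time algorithm can always return a factorization with sparsity $s$, at most $(nk)^CN^{1-\eta}$ atoms, and error within a finite factor of the optimum of (1). To see this, take $(2C+1)\epsilon<\eta$ and $k=\lfloor N^\epsilon\rfloor$, and let $\Phi$ encode a satisfiability instance. If it is satisfiable, the algorithm must return an exact factorization with fewer than $N^{1-\epsilon}$ atoms. Otherwise, with high probability none exists. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies NP = RP.

**Remark 2.** Theorem 1 also has an unconditional consequence. Take $\Phi$ to be $\xi^2=2$. The proof applies to every sufficiently large power of two $T$, while $n$ and $s$ depend only on $\epsilon$. We obtain arbitrarily large integer data sets that are represented by $N^\epsilon$ atoms over $\mathbb Q(\sqrt2)$, although every rational dictionary needs $N^{1-\epsilon}$ atoms.

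**Remark 3.** The sparsity can be made small relative to the dimension. Apply Theorem 1 with $\epsilon^2$ in place of $\epsilon$, and adjoin $\lceil N^\epsilon\rceil$ new coordinates with their unit vectors as additional signals. Then $s\le n^\epsilon$. A solvable system gives $\kappa_s\le2n$, while an unsolvable one still gives $\kappa_s\ge N^{1-\epsilon^2}$ by projection.

### B. Fixed sparsity and fixed dimension

For fixed $s$, sparse coding takes polynomial time, so any hardness comes from choosing the atoms. The next theorem determines the complexity of this choice.

**Theorem 2.** *For every fixed $s\ge3$, deciding whether $\kappa_s(\mathbf Y)\le k$ is $\exists\mathbb R$-complete under deterministic polynomial time reductions, even when $n=s^2+1$.*

**Proof.** For membership we may assume $s\le k\le N$. The problem is then the quadratic system

$$
\mathbf Y=\mathbf A\mathbf X,\qquad S_{ji}^2=S_{ji},\qquad X_{ji}(1-S_{ji})=0,\qquad \sum_{j=1}^k S_{ji}=s. \tag{4}
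$$

For hardness we use addition and inversion, following [19]. Consider systems of equations of the two types

$$
\text{(L)}\quad a_1x_1+a_2x_2+a_3x_3=a_0,\qquad\qquad \text{(I)}\quad x'(xx'-1)=0,
$$

where the $a_j$ are integers, $a_1a_2a_3\ne0$, and variables may repeat.

**Claim 4:** Real solvability of such systems is $\exists\mathbb R$-hard.

Given such a system, build a graph whose nodes hold *slots*. Each variable gets a node with one slot, and each equation (L) gets a node with three slots. Join each of these three slots to the slot of its variable by an *equality link*. For each equation (I), join the slot of $x$ to that of $x'$ by an *inversion link*.

Slot $i$ carries a value $x_i$. A link $(i,j)$ requires $x_i=x_j$ or $x_j(x_ix_j-1)=0$, according to its type. Replace every link by a path of five links through new one-slot nodes, the first four being equality links and the last being of the original type. This preserves solvability, and the graph now has no cycle of length less than five.

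Introduce a unit vector $\mathbf e_i$ for each slot, a unit vector $\mathbf o$ for each node, and $s-3$ padding unit vectors, all in distinct coordinates. Write $\mathbf o_i$ for the vector of the node that holds slot $i$. Define link vectors and *test signals* as follows, with $c=1,2,3$:

| Constraint | Link vector $\mathbf f$ | Test signals |
|---|---|---|
| (L) on slots $1,2,3$ | none | $a_1\mathbf e_1+a_2\mathbf e_2+a_3\mathbf e_3+a_0\mathbf o_1$ |
| equality link $(i,j)$ | $\mathbf o_i-\mathbf o_j$ | $\mathbf e_i-\mathbf e_j+c\,\mathbf f$ |
| inversion link $(i,j)$ | $\mathbf e_i-\mathbf o_j$ | $\mathbf o_i-\mathbf e_j+c\,\mathbf f$ |

Add the sum of the padding vectors to every test signal. Call the node, link and padding vectors *fixed*. Let $\mathcal D(\mathbf x)$ consist of the fixed vectors and the vectors $\mathbf e_i+x_i\mathbf o_i$, one for each slot.

**Claim 5:** $\mathcal D(\mathbf x)$ represents all test signals if and only if $\mathbf x$ satisfies all the constraints.

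It remains to force the dictionary to have this shape. A *core* is either the line spanned by a fixed vector or a plane $\Pi_i=\operatorname{span}(\mathbf e_i,\mathbf o_i)$. For each core $C$ form two *frames*, each spanned by $C$ and $s-\dim C$ fresh coordinates of its own. Set

$$
k=\#\{\text{fixed vectors}\}+\#\{\text{slots}\}+\#\{\text{fresh coordinates}\}.
$$

**Claim 6:** Suppose that a set of at most $k$ vectors contains a basis of every frame. Then it has exactly $k$ elements. Up to scaling, it consists of some $\mathcal D(\mathbf x)$ together with vectors whose fresh components are linearly independent.

Claims 4–6 are proved in Part II of the appendix. As training signals, take the test signals and $sk^s$ integer points on a moment curve in each frame. Any $s$ of the points in one frame span that frame.

We next reduce the dimension. Consider all sums of at most $s$ frames and the line through one test signal. There are polynomially many, and each has dimension at most $s^2+1$. While the ambient dimension $D$ exceeds $s^2+1$, each of them contains fewer than $D$ points of the curve $(1,\theta,\dots,\theta^{D-1})$. Find a small integer $\theta$ whose point avoids all of them, and project along that point onto the last $D-1$ coordinates. Iterating gives, in polynomial time, an integer linear map $\pi$ into $\mathbb R^{s^2+1}$ that is injective on each of these sums. Let $\mathbf Y$ consist of the projected signals.

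If $\mathbf x$ satisfies the constraints, then the projections of $\mathcal D(\mathbf x)$ and of the fresh unit vectors are $k$ atoms that represent $\mathbf Y$.

Conversely, suppose that $k$ atoms represent $\mathbf Y$. By the pigeonhole principle, $s$ points of each projected frame use the same $s$ atoms, and these atoms form a basis of that projected frame. The map $\pi$ is injective on the union of the frames, so these atoms lift uniquely. By Claim 6 there are $k$ of them, and hence every atom lifts to a frame. The representation of each test signal then lifts as well, by the choice of $\pi$. A test signal has no fresh component, so its representation uses only $\mathcal D(\mathbf x)$. Claim 5 shows that $\mathbf x$ is a solution. $\blacksquare$

## IV. Algorithms and Upper Bounds

Three elementary observations show how far these results can extend.

*Case I: Fixed sparsity.* Scan the signals, and keep one as an atom whenever the atoms kept so far do not represent it. For fixed $s$ this takes polynomial time. If $\kappa_s(\mathbf Y)\le k$, the signals lie in at most $k^s$ subspaces of dimension at most $s$. The signals kept from one subspace are independent, so at most $sk^s$ atoms are produced. Thus no single sparsity can work for every $\epsilon$ in Theorem 1, unless NP = RP.

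*Case II: Complete dictionaries.* If $k=\operatorname{rank}\mathbf Y$, the decision problem is in NP. Choose coordinates so that $n=k$. Once the supports are guessed, the conditions on $\mathbf G=\mathbf A^{-1}$ are linear. If the determinant does not vanish identically on this rational linear space, it is nonzero at a combination of a rational basis with coefficients in $\{0,\dots,n\}$. This is a short certificate. Overcompleteness is therefore necessary in Theorem 2, unless $\mathrm{NP}=\exists\mathbb R$.

*Case III: Doubling the sparsity.* A complex solution of (4) gives

$$
\mathbf Y=\operatorname{Re}\mathbf A\operatorname{Re}\mathbf X-\operatorname{Im}\mathbf A\operatorname{Im}\mathbf X,
$$

which is a real factorization with $2k$ atoms and sparsity $2s$. Complex solvability of (4) therefore distinguishes $\kappa_s(\mathbf Y)\le k$ from $\kappa_{2s}(\mathbf Y)>2k$. Under the generalized Riemann hypothesis, complex solvability lies in the polynomial hierarchy [20]. Under that hypothesis, the $\exists\mathbb R$-hardness in Theorem 1 cannot survive doubling the sparsity unless $\exists\mathbb R$ lies in the polynomial hierarchy.

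Our theorems concern exact representation, and hence multiplicative error guarantees. They do not exclude additive guarantees such as those of [10]. We leave open the case $s=2$ of Theorem 2, and whether Theorem 1 holds with a deterministic reduction or with $s$ depending only on $\epsilon$.

## Appendix, Part I: Inapproximability Proof

**Proof of Claim 1:** Take the $HB$ atoms $\mathbf w_i-\mathbf f_i(c)$, for $i\le H$ and $c\in[B]$. Given a solution of (2), add the visible vector $\mathbf b=(0,1,\mathbf v)$ and one more atom $\mathbf a$. The visible part of $\mathbf a$ is $(1,0,\mathbf 0)$. Its hidden coordinates at position $d$ of a block are $-B^{d-1}v_j$, $-u_j$ and $-\lambda_l$, for the three rows of the table respectively. Then

$$
E_\omega\mathbf a=\Big(1,\ -\mathbf u^T\boldsymbol\tau_\omega,\ -\sigma_\omega\mathbf v-\sum_l\lambda_l\mathbf Z_l\boldsymbol\tau_\omega\Big).
$$

By (2), $E_\omega\big(\mathbf a+(\sigma_\omega+\mathbf u^T\boldsymbol\tau_\omega)\mathbf b\big)=\mathbf z_\omega$. Hence $V_\omega$ lies in the span of $\mathbf a$, $\mathbf b$ and the $H$ atoms that span $\ker E_\omega$. $\blacksquare$

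Claim 2 needs an anti-concentration bound that is uniform over all real coefficients.

**Lemma 1.** *Let $\phi_1,\dots,\phi_r$ be nonzero real polynomials of degree at most $m$ with zero constant term, and let $t$ be uniform in $[B]^r$. For every $\gamma\in\mathbb R$,*

$$
\Pr\Big[\sum_{d=1}^r\phi_d(2^{t_d})=\gamma\Big]\le L^{-1/5}.
$$

**Proof.** Consider one such polynomial $\phi$, and let $\mu(c)$ be the largest absolute value of a term of $\phi(2^c)$. Since there is no constant term, $\mu(c+1)\ge2\mu(c)>0$.

Call $c$ *exceptional* if the absolute values of two nonzero terms have a ratio in $[1/(2m),2m]$. The ratio of two given terms changes monotonically, by a factor of at least two per step. Each pair of terms thus contributes at most $1+2\log_2(2m)\le4m$ exceptional values, for a total of at most $2m^3$. For every other $c$,

$$
\mu(c)/2\le|\phi(2^c)|\le3\mu(c)/2 .
$$

Consequently, the independent variables $U_d=\phi_d(2^{t_d})$ satisfy, for every $\rho\ge0$,

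$$
\Pr\big[\rho/r\le|U_d|\le2\rho\big]\le\eta:=\frac{2m^3+1+\log_2(6r)}{B}=O(T^{-3}). \tag{5}
$$

Suppose that $\sum_dU_d=\gamma$, and order the variables so that $|U_{(1)}|\ge\dots\ge|U_{(r)}|$. Put $R_j=\gamma-\sum_{i<j}U_{(i)}$. Then $R_j=\sum_{i\ge j}U_{(i)}$, so $|R_j|\le r|U_{(j)}|$.

Call $j$ *pinned* if $|U_{(j)}|\le2|R_j|$. The index $r$ is pinned. If $j$ is not pinned, then

$$
|R_{j+1}|=|R_j-U_{(j)}|>|U_{(j)}|/2\ge|U_{(j+1)}|/2,
$$

so $j+1$ is pinned. Hence at least $r/2$ indices are pinned.

Fix an order and a set of pinned indices, and reveal the variables in that order. The value $R_j$ is known before $U_{(j)}$ is revealed, so (5) applies at each pinned index with $\rho=|R_j|$. A union bound gives probability at most $r!\,2^r\eta^{r/2}=O(L^{-1/4})$. This is at most $L^{-1/5}$ for large $T$. $\blacksquare$

**Proof of Claim 2:** The first coordinates of $E_\omega\mathbf a$ and $E_\omega\mathbf b$ do not depend on $\omega$, while that of $\mathbf z_\omega$ is 1. After an invertible change of the pair over $\mathbb F$, we may assume that they equal 1 and 0. Write

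$$
\mathbf z_\omega-E_\omega\mathbf a=(0,P,\mathbf F),\qquad E_\omega\mathbf b=(0,Q,\mathbf G).
$$

Each of $P,Q,\mathbf F,\mathbf G$ is a sum of functions of single blocks of $\omega$, with values over $\mathbb F$. The table shows that $Q$ depends only on $t$, and that

$$
P=\sigma_\omega+P_0+\sum_{d=1}^r\mathbf u_d^T\mathbf g(t_d),\qquad
\mathbf F=\mathbf F_0(\alpha_1,\alpha_2,\alpha_3)+\sum_{d=1}^r\mathbf Z^{(d)}\mathbf g(t_d). \tag{6}
$$

Here $P_0$ is a constant, $\mathbf u_d\in\mathbb F^m$, and $\mathbf Z^{(d)}\in\mathbf Z_0+\operatorname{span}_{\mathbb F}(\mathbf Z_1,\dots,\mathbf Z_p)$. The pair serves $\omega$ exactly when $(P,\mathbf F)$ is a scalar multiple of $(Q,\mathbf G)$.

We first use the box argument of Erdős [21], as in the decoupling of quadratic forms [22]. Choose two independent uniform values for each of $\alpha_1,\alpha_2,\alpha_3$. They determine a box with eight corners. Call $t$ *good* if all eight corners, completed by $t$, are served.

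Let $\delta_t$ be the fraction of served words among those with last block $t$. Three applications of the Cauchy–Schwarz inequality show that $t$ is good with probability at least $\delta_t^8$. By convexity, the expected fraction of good blocks $t$ is at least $L^{-8/50}$. The two values of some $\alpha_j$ coincide with probability at most $3/L$. We can therefore fix a box with distinct values in all three directions for which the fraction of good $t$ is at least

$$
L^{-8/50}-3/L>L^{-1/5}. \tag{7}
$$

Let $P_j,\mathbf F_j,\mathbf G_j$ be the increments of $P,\mathbf F,\mathbf G$ along direction $j\in\{1,2,3\}$ of this box. They depend neither on $t$ nor on the other two blocks. Moreover $P_j\ne0$, since $\sigma_\omega$ changes.

Fix a good $t$. Then $Q\ne0$, because otherwise $P$ would vanish at all eight corners. At every corner,

$$
Q\mathbf F=P\mathbf G. \tag{8}
$$

Take the mixed difference of (8) in two directions $i\ne j$. Since $Q$ is constant on the box, this gives $P_i\mathbf G_j+P_j\mathbf G_i=\mathbf 0$. Thus any two of the three vectors $\mathbf G_j/P_j$ sum to zero, and so all three vanish.

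The difference of (8) in the first direction now reads $Q\mathbf F_1=P_1\mathbf G$. Set $\mathbf v=\mathbf F_1/P_1\in\mathbb F^m$, which does not depend on $t$. Then $\mathbf G=Q\mathbf v$, and (8) gives $\mathbf F=P\mathbf v$.

Evaluate this identity at one fixed corner. By (6), the vector

$$
\sum_{d=1}^r\big(\mathbf Z^{(d)}-\mathbf v\mathbf u_d^T\big)\mathbf g(t_d)
$$

takes the same value for all good $t$. Suppose that all $r$ matrices in this sum are nonzero. Choose a real row vector whose product with each of them is nonzero. Multiplying by this row vector gives $r$ polynomials as in Lemma 1 for which $\sum_d\phi_d(2^{t_d})$ is constant on the good blocks. This contradicts (7). Hence $\mathbf Z^{(d)}=\mathbf v\mathbf u_d^T$ for some $d$, which solves (2) over $\mathbb F$. $\blacksquare$

**Proof of Claim 3:** This is an Occam argument [23]. We use the following bound [24]: $q$ polynomials of degree at most $d$ in $w$ variables have at most $\binom{qd+w}{w}\le(qd+1)^w$ patterns of vanishing and nonvanishing.

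Let $\Omega$ be the set of possible outcomes of (3), so that $|\Omega|\le L^4M^{H+1}$. For $\mathbf A\in\mathbb R^{n\times K}$, let $R_{\mathbf A}\subseteq\Omega$ be the set of outcomes that $\mathbf A$ represents. This set is determined by the vanishing pattern of all minors of the matrices $[\mathbf A_S,\mathbf y]$, where $|S|=\min(s,K)$ and $\mathbf y\in\Omega$. These minors are $2^{O(n^2\log N)}$ polynomials of degree at most $s$ in the $nK$ entries of $\mathbf A$. The number of different sets $R_{\mathbf A}$ is therefore

$$
2^{O(Kn^3\log N)}=2^{O(KT^6\log T)} .
$$

A fixed set of probability at most $1/N$ receives $J$ or more of the $N$ samples with probability at most $\binom NJN^{-J}\le2^{1-J}$. Take $J=KT^9\le KN^\epsilon$. A union bound over all such sets $R_{\mathbf A}$ and over $K$ gives failure probability at most $\sum_{K\ge1}2^{-KT^8}\le2^{-T}$. $\blacksquare$

## Appendix, Part II: Completeness Proof

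**Proof of Claim 4:** Every linear equation can be expressed by equations (L), using variables for partial sums and a variable forced to zero. Imposing (I) in both orders expresses $x'=x^\dagger$, where $x^\dagger=1/x$ for $x\ne0$ and $0^\dagger=0$. We can therefore express

$$
\psi(x)=\big(x^\dagger-(x+1)^\dagger\big)^\dagger-x .
$$

This equals $x^2-1$ for $x\in\{0,-1\}$ and $x^2$ otherwise. The additional equation $\psi(x+2)=\psi(x)+4x+4$ holds exactly when $x\notin\{0,-1,-2,-3\}$. We can thus express squaring while forbidding these four arguments. Finally, an arbitrary product is expressed by

$$
2xy=(x+y+z)^2-(x+z)^2-(y+z)^2+z^2,
$$

where the new variable $z$ can always be chosen to avoid the forbidden arguments. This translates any quadratic system in polynomial time. $\blacksquare$

**Proof of Claim 5:** Every test signal must use all $s-3$ padding atoms, which leaves three atoms. Call $\mathbf o_i$ and $\mathbf e_i+x_i\mathbf o_i$ *local* atoms of their node. The local atoms of a node form a basis of its coordinates. The *home* of a test signal is the node of its equation, or the two ends of its link.

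We first show that the vectors of other links are unnecessary. The links used by a representation, together with the signal's own link, number at most four and so form a forest. Used atoms that are not connected to the home in this forest contribute zero and can be dropped.

Consider a used link that leaves the home, together with all used atoms beyond it in the forest. Their combined contribution vanishes outside the home, so this group has at least two atoms. The contribution is a multiple of the home end of the link, and hence lies in some plane $\Pi_i$ of the home. We can replace the group by the two local atoms that span $\Pi_i$. Thus only the local atoms of the home and the signal's own link vector need to be considered.

For an equation (L), the test signal has the unique expansion

$$
\sum_{i=1}^3a_i(\mathbf e_i+x_i\mathbf o_i)+\Big(a_0-\sum_{i=1}^3a_ix_i\Big)\mathbf o_1 .
$$

It uses three atoms exactly when the equation holds.

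For a link $(i,j)$, subtracting $(c-\lambda)\mathbf f$ from the test signal leaves

$$
(\mathbf e_i+\lambda\mathbf o_i)-(\mathbf e_j+\lambda\mathbf o_j)
\qquad\text{or}\qquad
(\mathbf o_i+\lambda\mathbf e_i)-(\mathbf e_j+\lambda\mathbf o_j),
$$

for equality and inversion respectively. Each bracket needs one or two local atoms. The second bracket needs only one exactly when $\lambda=x_j$. The first needs only one exactly when $\lambda=x_i$ in the equality case, and when $\lambda(\lambda x_i-1)=0$ in the inversion case.

If the constraint of the link holds, then $\lambda=x_j$ gives a representation with at most three atoms. If it fails, the two brackets need at least three atoms for every $\lambda$. Then $\mathbf f$ cannot be used, so $\lambda=c$, and one bracket must need only one atom. Each bracket allows this for at most one $c\in\{1,2,3\}$. Hence one of the three test signals is not represented. $\blacksquare$

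**Proof of Claim 6:** Define the *defect* $\delta(C)$ of a core $C$ as $\dim C$ minus the dimension spanned by the given vectors that lie in $C$. Let $\Delta=\sum_C\delta(C)$.

Each frame of $C$ contains at least $s-\dim C+\delta(C)$ given vectors outside $C$. These have a nonzero fresh component, so they lie in no core and in no other frame. Since each core has two frames, there are at least $\#\{\text{fresh coordinates}\}+2\Delta$ such vectors.

Each core of defect zero supplies one further vector. For a line, this is a multiple of its fixed vector. For a plane $\Pi_i$, it is a vector in $\Pi_i\setminus\mathbb R\mathbf o_i$, which belongs to no other core. These vectors are distinct, and there are at least $\#\{\text{fixed vectors}\}+\#\{\text{slots}\}-\Delta$ of them.

The total is at least $k+\Delta$. Hence $\Delta=0$ and there are no other vectors. After scaling, the vectors in the cores form some $\mathcal D(\mathbf x)$. Each frame has exactly $s-\dim C$ vectors outside its core, and they span the frame together with $C$. Their fresh components are therefore independent, and different frames use disjoint fresh coordinates. $\blacksquare$
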